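\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}

\title{\textbf{A short proof of the robust Kantorovich theorem\\
on Newton's method in Riemannian manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the robust Kantorovich theorem of
Bittencourt and Ferreira for vector fields on a complete Riemannian manifold.
Convergence from every point of the prescribed ball, the quadratic bounds and
uniqueness all come from one estimate along a geodesic. Uniqueness reduces to the
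intermediate value theorem. The majorant condition is never moved to a new center,
so it is needed on curves with two geodesic pieces instead of three. In one
inequality the original proof identifies the length of a Newton step with the
distance between its endpoints; we state that inequality for the length.
\end{abstract}

\section{Introduction}

Many nonlinear problems with constraints amount to finding a zero of a vector field
on a Riemannian manifold, and Newton's method applies to them once straight steps
are replaced by geodesic ones. A theorem of Kantorovich type uses the size of the
Newton step at one point $p_0$, together with a bound on the variation of the
derivative, to show that a zero exists, that it is locally unique and that the
method finds it.

Ferreira and Svaiter \cite{FS02} obtained such a theorem on manifolds by following
the iterates through regions defined by a scalar majorant function. Their Lipschitz
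hypothesis was relaxed by Alvarez, Bolte and Munier \cite{ABM} and by Li and Wang
\cite{LW}; see \cite{AGD} for a later refinement. Adapting the Banach space argument
of \cite{FS12}, Bittencourt and Ferreira \cite[Theorem~1]{BF} proved a robust
version, in which the method may start at any point $q_0$ of an explicit ball around
$p_0$. Their proof, the only one we know, has two stages. The case $q_0=p_0$ is
treated first. Then the majorant condition is transferred from $p_0$ to $q_0$, which
requires curves with three geodesic pieces. Uniqueness is the delicate part, because
the contraction estimate used in linear spaces \cite[Proposition~9]{FSnote} does not
carry over directly to a curved space. In \cite[Section~3.4]{BF} it is obtained from
six statements, including an analysis of an equality case, and the proofs of five of
them are referred to \cite{FS09,ABM}.

The present proof rests on two observations. First, a start at $q_0$ is controlled
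by the majorant function raised by a constant, with distances still measured from
$p_0$. Raising the function does not change its derivative, so there is no new
majorant condition to verify and the second stage disappears. Second, the interval
on which the majorant function is negative yields an annulus free of zeros around
every point of the polygon formed by the Newton steps from $p_0$. These annuli move
continuously and their inner radii tend to zero. A zero cannot cross them, so it
must be the limit of the iterates. This replaces the analysis of the equality case.

The other ingredients are known, and we prove them again in the form needed. The
regions $K(t)$ come from \cite{FS02}, and regions with a raised majorant function
are used in \cite{FS12} to absorb residual errors. The scalar estimates are those of
\cite{FS09}. Partial Newton steps and the quantity $t+d(p,z)$ already occur in the
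uniqueness proofs of \cite{FS09,ABM}. The annulus around $p_0$ itself and the bound
at $q_0$ are in \cite{FS12,BF}. Our Lemma~\ref{lem} merges the usual bounds on the
inverse derivative and on the linearization error, normalized at the current point
in the affine invariant spirit of \cite{DH}.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:thm} states the
theorem. Section~\ref{sec:pre} contains the estimates, from which the theorem is
deduced in Section~\ref{sec:proof}. The last two sections are not used in the proof.
They treat the Lipschitz case and compare step lengths with distances.

\subsection{Notation and auxiliary results}\label{sec:not}

Throughout, $\M$ is a connected, complete, finite-dimensional Riemannian manifold,
with distance $d$, open and closed balls $B(p,r)$ and $B[p,r]$, and Levi-Civita
connection $\nabla$. For a curve $\xi$, we write $\ell[\xi,a,b]$ for its length on
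$[a,b]$ and $P_{\xi,a,b}$ for the parallel transport from $\xi(a)$ to $\xi(b)$,
which is an isometry. We use two textbook facts \cite{dC}. By the Hopf--Rinow
theorem, $(\M,d)$ is complete and any $q$ can be written as $\exp_pw$ with
$\|w\|=d(p,q)$. For a $C^1$ vector field $X$, with $\nabla X(p)v:=\nabla_vX$,
\begin{equation}\label{eq:der}
\frac{d}{ds}P_{\xi,s,0}X(\xi(s))=P_{\xi,s,0}\nabla X(\xi(s))\,\xi'(s).
\end{equation}
Where $\nabla X(p)$ is nonsingular, the Newton step is denoted by
\[
V(p):=-\nabla X(p)^{-1}X(p).
\]

The difference quotients of a convex function $\varphi$ are nondecreasing in each
endpoint. Hence those taken to the left of an interior point $\sigma$ of its domain
are at most the left derivative $D^-\varphi(\sigma)$, which is finite. For the same
reason, within the domain,
\begin{equation}\label{eq:cvx}
\varphi(r+\lambda h)-\varphi(r)\le\lambda\,[\varphi(t+h)-\varphi(t)],
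\qquad r\le t,\quad h\ge0,\quad 0\le\lambda\le1 .
\end{equation}

\section{The robust Kantorovich theorem}\label{sec:thm}

The following definitions are taken from \cite{ABM,BF}.

\begin{definition}
The class $\G_2(p_0,R)$ consists of the curves $\xi:[0,T]\to\M$ of length less than
$R$, with $\xi(0)=p_0$, formed by a minimizing geodesic followed by an arbitrary
geodesic. Either piece may be trivial.
\end{definition}

\begin{definition}
Let $X$ be a $C^1$ vector field on an open set containing $B(p_0,R)$, with
$\nabla X(p_0)$ nonsingular. A $C^1$ function $f:[0,R)\to\mathbb R$ is a
\emph{majorant function} for $X$ at $p_0$ if $f(0)>0$, $f'(0)=-1$, $f'$ is convex
and strictly increasing, $f$ has a zero, and
\begin{equation}\label{eq:maj}
\left\|\nabla X(p_0)^{-1}\left[P_{\xi,b,0}\nabla X(\xi(b))P_{\xi,a,b}
-P_{\xi,a,0}\nabla X(\xi(a))\right]\right\|
\le f'(\ell[\xi,0,b])-f'(\ell[\xi,0,a])
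\end{equation}
for all $\xi\in\G_2(p_0,R)$ and $0\le a\le b\le T$. We write $t_*$ for the smallest
zero of $f$, and set
\[
\bar\tau:=\sup\{t\in[t_*,R):f(t)\le0\},\qquad
\Gamma:=\sup\{-f(t):t\in[0,R)\}.
\]
\end{definition}

\begin{theorem}\label{thm}
Let $f$ be a majorant function for $X$ at $p_0$ which takes a negative value, and
suppose that $\|V(p_0)\|\le f(0)$. Let $0\le\rho<\Gamma/2$. Then the function
\[
g(t):=\frac{f(t+\rho)+2\rho}{|f'(\rho)|},\qquad t\in[0,R-\rho),
\]
is well defined and has a smallest zero $t_{*,\rho}\in(0,R-\rho)$, at which $g'<0$.
For $t_0=0$ and any $q_0\in B[p_0,\rho]$, the sequences
\[
q_{k+1}=\exp_{q_k}V(q_k),\qquad t_{k+1}=t_k-\frac{g(t_k)}{g'(t_k)},
\qquad k=0,1,\ldots,
\]
are well defined. Let $\ell_k:=\|V(q_k)\|$ be the length of the step from $q_k$ to
$q_{k+1}$, and put $C:=D^-g'(t_{*,\rho})/(-2g'(t_{*,\rho}))$. The following
statements hold.
\begin{itemize}
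\item[\bf i)] The sequence $\{t_k\}$ lies in $[0,t_{*,\rho})$, increases strictly to
$t_{*,\rho}$, and satisfies
\[
t_{*,\rho}-t_{k+1}\le\tfrac12(t_{*,\rho}-t_k),\qquad
t_{*,\rho}-t_{k+1}\le C(t_{*,\rho}-t_k)^2 .
\]
\item[\bf ii)] The sequence $\{q_k\}$ lies in $B(q_0,t_{*,\rho})$, and
\begin{align}
d(q_k,q_{k+1})&\le\ell_k\le t_{k+1}-t_k, && k\ge0,\label{eq:step}\\
d(q_k,q_{k+1})&\le\ell_k\le
\frac{t_{k+1}-t_k}{(t_k-t_{k-1})^2}\,\ell_{k-1}^2\le C\ell_{k-1}^2,
&& k\ge1.\label{eq:quad}
\end{align}
\item[\bf iii)] The sequence $\{q_k\}$ converges to a zero
$p_*\in B[q_0,t_{*,\rho}]$ of $X$, and $d(q_k,p_*)\le t_{*,\rho}-t_k$ for all $k$.
Either $q_k=p_*$ for all large $k$, or
\[
\limsup_{k\to\infty}\frac{d(q_{k+1},p_*)}{d(q_k,p_*)^2}\le C .
\]
\item[\bf iv)] The point $p_*$ lies in $B(p_0,\bar\tau)$ and is the only zero of $X$
in this ball.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem}
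The hypotheses are weaker than those of \cite[Theorem~1]{BF}, where \eqref{eq:maj}
is also required on curves with three pieces. The conclusions and constants are the
same, with one difference. Inequality (10) of \cite{BF} has $d(q_{k-1},q_k)$ where
\eqref{eq:quad} has $\ell_{k-1}$. The argument in \cite{BF} also proves the
inequality for the length, and then identifies length with distance in its equation
(41). The two forms coincide whenever the step is a minimizing geodesic. This is so
for all $k$ in Euclidean spaces and Hadamard manifolds. It is so for all large $k$
in any $\M$, since $\ell_k\to0$ and the injectivity radius is bounded below near
$p_*$. A step can fail to be minimizing, however. For such a step the form with
distances is established neither in \cite{BF} nor here; Section~\ref{sec:final}
proves it up to an absolute factor.
\end{remark}

From now on the hypotheses of Theorem~\ref{thm} are in force.

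\section{Preliminary results}\label{sec:pre}

\subsection{The majorant function}

Instead of $g$, we work with the raised function $F:=f+2\rho$, for which $F'=f'$.

\begin{proposition}\label{pr:zero}
The function $F$ has a smallest zero $\sigma$, and $\rho<\sigma<\bar\tau$. We have
$F>0$ on $[0,\sigma)$ and $f'\le f'(\sigma)<0$ on $[0,\sigma]$. Moreover,
$t_*<\bar\tau$ and $f<0$ on $(t_*,\bar\tau)$.
\end{proposition}

\begin{proof}
Since $2\rho<\Gamma$, there is $x$ with $F(x)<0$, and necessarily $x\le\bar\tau$.
Since $F(t)\ge f(0)+2\rho-t$, there is a smallest zero $\sigma$, and
$\rho<\sigma<x$. By convexity, $f'(\sigma)(x-\sigma)\le F(x)<0$, so $f'(\sigma)<0$.
The case $\rho=0$ gives $t_*<\bar\tau$, and strict convexity gives $f<0$ on
$(t_*,\bar\tau)$.
\end{proof}

Thus $g$ is well defined, $t_{*,\rho}=\sigma-\rho$, $g'(t_{*,\rho})<0$ and
$C=D^-f'(\sigma)/(2|f'(\sigma)|)$. For $t\in[0,\sigma)$ and $x\in[t,R)$, define the
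Newton map of $F$ and the linearization error by
\[
n(t):=t+\frac{F(t)}{|f'(t)|},\qquad e(t,x):=\int_t^x[f'(s)-f'(t)]\,ds .
\]
They are related by the identity
\begin{equation}\label{eq:id}
F(x)=|f'(t)|\,(n(t)-x)+e(t,x).
\end{equation}

\begin{proposition}\label{pr:n}
If $t\in[0,\sigma)$, then $t<n(t)<\sigma$ and
\[
\sigma-n(t)\le\min\left\{\tfrac12(\sigma-t),\,C(\sigma-t)^2\right\},\qquad
n(n(t))-n(t)\le C(n(t)-t)^2 .
\]
\end{proposition}

\begin{proof}
For $t<x\le\sigma$, since $f'$ is strictly increasing and convex and $f'(x)<0$,
\begin{equation}\label{eq:e}
0<e(t,x)\le\tfrac12[f'(x)-f'(t)](x-t)
\le\min\left\{\tfrac12|f'(t)|(x-t),\;C|f'(\sigma)|(x-t)^2\right\}.
\end{equation}
Clearly $n(t)>t$. Taking $x=\sigma$ in \eqref{eq:id} gives
$\sigma-n(t)=e(t,\sigma)/|f'(t)|>0$. Taking $x=n(t)$ gives
$n(x)-x=e(t,x)/|f'(x)|$. Now apply \eqref{eq:e} to both expressions.
\end{proof}

\subsection{Comparison of the vector field with the majorant function}

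The next lemma is the only place where \eqref{eq:maj} is used.

\begin{lemma}\label{lem}
If $d(p_0,p)\le t<\sigma$, then $\nabla X(p)$ is nonsingular. Let moreover
$x\in[t,R)$ and $q=\exp_pw$, where $\|w\|=\lambda(x-t)$ with $0\le\lambda\le1$.
\begin{itemize}
\item[\bf a)] If $x<\sigma$, then
$|f'(x)|\,\|V(q)\|\le|f'(t)|\,\|V(p)-w\|+\lambda^2e(t,x)$.
\item[\bf b)] If $X(q)=0$, then $|f'(t)|\,\|V(p)-w\|\le\lambda^2e(t,x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $A=\nabla X(p_0)$, $r=d(p_0,p)$ and $m=|f'(t)|$. Let $Q$ be the parallel
transport along a minimizing geodesic from $p_0$ to $p$. By \eqref{eq:maj},
\[
\|A^{-1}Q^{-1}\nabla X(p)Q-I\|\le f'(r)+1\le1-m .
\]
Hence $\nabla X(p)$ is nonsingular and $\|\nabla X(p)^{-1}QA\|\le1/m$. In other
words, $S:=m\nabla X(p)^{-1}$ satisfies $\|Su\|\le\|A^{-1}Q^{-1}u\|$ for all
$u\in T_p\M$.

For $s\in[0,1]$, let $\gamma(s)=\exp_p(sw)$ and $P_s=P_{\gamma,0,s}$, and set
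\[
y(s)=SP_s^{-1}X(\gamma(s)),\qquad J(s)=SP_s^{-1}\nabla X(\gamma(s))P_s .
\]
Then $y(0)=-mV(p)$, $J(0)=mI$ and, by \eqref{eq:der}, $y'(s)=J(s)w$. The minimizing
geodesic followed by $\gamma$ has length at most $x$, so it belongs to
$\G_2(p_0,R)$. The bound on $S$, \eqref{eq:maj} and \eqref{eq:cvx} give
\begin{equation}\label{eq:J}
\|J(s)-mI\|\le f'(r+s\|w\|)-f'(r)\le\lambda\,[f'(t+s(x-t))-f'(t)] .
\end{equation}
Integrating $y'(s)-mw=(J(s)-mI)w$ over $[0,1]$, we obtain
\begin{equation}\label{eq:y}
\|y(1)+m(V(p)-w)\|\le\lambda^2e(t,x).
\end{equation}
If $X(q)=0$, then $y(1)=0$ and this is {\bf b}. If $x<\sigma$, then $V(q)$ is
defined because $d(p_0,q)\le x$, and $y(1)=-J(1)P_1^{-1}V(q)$. By \eqref{eq:J},
\[
\|y(1)\|\ge[m-f'(x)+f'(t)]\,\|V(q)\|=|f'(x)|\,\|V(q)\| ,
\]
so \eqref{eq:y} gives {\bf a}.
\end{proof}

For $t\in[0,\sigma)$, consider the region
\[
K(t):=\{p\in B[p_0,t]:\ |f'(t)|\,\|V(p)\|\le F(t)\}
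=\{p\in B[p_0,t]:\ \|V(p)\|\le n(t)-t\}.
\]

\begin{corollary}\label{cor}
The regions $K(t)$ have the following properties.
\begin{itemize}
\item[\bf a)] $B[p_0,\rho]\subset K(\rho)$.
\item[\bf b)] If $p\in K(t)$, $\theta\in[0,1]$ and $x=t+\theta(n(t)-t)$, then
$\exp_p(\theta V(p))\in K(x)$.
\item[\bf c)] If $p\in K(t)$, $X(z)=0$ and $x=t+d(p,z)<R$, then $F(x)\ge0$.
\end{itemize}
\end{corollary}

\begin{proof}
{\bf a)} Let $q=\exp_{p_0}w$ with $\|w\|\le\rho$. Lemma~\ref{lem}a, with $t=0$ and
$x=\rho$, gives
\[
|f'(\rho)|\,\|V(q)\|\le f(0)+\rho+e(0,\rho)=F(\rho).
\]

{\bf b)} The vector $w=\theta V(p)$ satisfies $\|w\|\le x-t$ and
$\|V(p)-w\|\le n(t)-x$. Hence $q=\exp_pw$ lies in $B[p_0,x]$, and Lemma~\ref{lem}a
and \eqref{eq:id} give $|f'(x)|\,\|V(q)\|\le F(x)$.

{\bf c)} Write $z=\exp_pw$ with $\|w\|=x-t$. Then $\|V(p)-w\|\ge x-n(t)$, so
Lemma~\ref{lem}b gives $|f'(t)|(x-n(t))\le e(t,x)$. By \eqref{eq:id}, this says that
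$F(x)\ge0$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Convergence}

In terms of $s_k:=\rho+t_k$, the scalar iteration reads $s_0=\rho$,
$s_{k+1}=n(s_k)$. Proposition~\ref{pr:n} therefore shows that $\{t_k\}$ is well
defined, and gives item {\bf i} and the last inequality in \eqref{eq:quad}.

By Corollary~\ref{cor}a, $q_0\in K(s_0)$. By Corollary~\ref{cor}b with $\theta=1$
and induction, every $q_k$ is well defined and lies in $K(s_k)$. This proves
\eqref{eq:step}. Next apply Lemma~\ref{lem}a with $p=q_{k-1}$, $w=V(p)$,
$t=s_{k-1}$ and $x=s_k$. Here $\lambda=\ell_{k-1}/(t_k-t_{k-1})$, and $e(t,x)=F(x)$
by \eqref{eq:id}. We get $\ell_k\le\lambda^2(t_{k+1}-t_k)$, which completes
\eqref{eq:quad}.

Summing \eqref{eq:step} gives $d(q_j,q_k)\le t_k-t_j$ for $j\le k$. Thus $\{q_k\}$
lies in $B(q_0,t_{*,\rho})$, which finishes item {\bf ii}. It also follows that
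$\{q_k\}$ converges to a point $p_*$ with
\[
\delta_k:=d(q_k,p_*)\le t_{*,\rho}-t_k=\sigma-s_k,\qquad
d(p_0,p_*)\le\sigma<\bar\tau\le R .
\]
Since $X$ is $C^1$ near $p_*$ and $\|X(q_k)\|\le\|\nabla X(q_k)\|\,\ell_k\to0$, we
have $X(p_*)=0$.

Finally, apply Lemma~\ref{lem}b with $p=q_k$, $q=p_*$, $\|w\|=\delta_k$, $t=s_k$ and
$x=\sigma$. Together with \eqref{eq:e}, it gives
$|\ell_k-\delta_k|\le C\delta_k^2$. If some $\delta_k$ vanishes, the sequence stays
at $p_*$ from then on. Otherwise $\ell_k/\delta_k\to1$, and \eqref{eq:quad} yields
\[
\limsup_{k\to\infty}\frac{\delta_{k+1}}{\delta_k^2}
=\limsup_{k\to\infty}\frac{\ell_{k+1}}{\ell_k^2}\le C .
\]
This proves item {\bf iii}.

\subsection{Uniqueness}

We have seen that $p_*\in B(p_0,\bar\tau)$. It remains to show that this ball
contains at most one zero. That claim involves neither $\rho$ nor $q_0$, so we may
take $\rho=0$. Then $F=f$, $\sigma=t_*$ and $q_0=p_0$. Join the iterates by the
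continuous curve $c:[0,t_*)\to\M$ given by
\[
c\bigl(t_k+\theta(t_{k+1}-t_k)\bigr):=\exp_{q_k}(\theta V(q_k)),
\qquad\theta\in[0,1],\quad k=0,1,\ldots.
\]
By Corollary~\ref{cor}b, $c(t)\in K(t)$ for all $t$.

Let $z\in B(p_0,\bar\tau)$ be a zero of $X$, and put
\[
\phi(t):=t+d(c(t),z).
\]
By Corollary~\ref{cor}c, $\phi$ takes no value in the nonempty interval
$(t_*,\bar\tau)$, on which $f<0$. Since $\phi$ is continuous and $\phi(0)<\bar\tau$,
the intermediate value theorem gives $\phi\le t_*$ throughout. In particular
$d(q_k,z)\le t_*-t_k\to0$, so $z$ is the limit of the Newton sequence starting at
$p_0$. This proves item {\bf iv} and completes the proof of Theorem~\ref{thm}.\qed

\section{A special case}

Suppose that the left side of \eqref{eq:maj} is at most $L\,\ell[\xi,a,b]$ on
$\G_2(p_0,R)$, where $L>0$ and $R\ge1/L$, and that $\|V(p_0)\|\le\beta$ with
$0<2\beta L<1$. Then Theorem~\ref{thm} applies to $f(t)=\beta-t+Lt^2/2$ for
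$0\le\rho<(1-2\beta L)/(4L)$. With $D:=\sqrt{1-2L(\beta+2\rho)}$, its constants are
\[
t_{*,\rho}=\frac{1-D}{L}-\rho,\qquad C=\frac{L}{2D},\qquad
\bar\tau=\min\left\{R,\frac{1+\sqrt{1-2\beta L}}{L}\right\},
\]
in agreement with \cite[Theorem~3]{BF}.

\section{Final remarks}\label{sec:final}

We justify the two claims at the end of Remark~\ref{rem}.

\paragraph{A Newton step need not be minimizing.}
Fix a smooth, compactly supported function $\psi$ with $\psi(u)=u^2/2$ near $0$. For
small $\varepsilon>0$, give $\mathbb R^2$ the complete metric
$h(x_2)^2dx_1^2+dx_2^2$, where $h(u)=1-\varepsilon^2\psi(u/\varepsilon)$. Put
$\kappa=h'/h$, $a=\varepsilon^{-1/2}$ and $p_0=0$. In the orthonormal frame
$(h^{-1}\partial_1,\partial_2)$, take
\[
X=\begin{pmatrix}x_1-4\\ ax_2\end{pmatrix},\qquad\text{so that}\qquad
\nabla X=\begin{pmatrix}h^{-1}+ax_2\kappa&0\\ (4-x_1)\kappa&a\end{pmatrix}.
\]
Here $\kappa=O(\varepsilon)$ and $\kappa'=O(1)$, and both vanish outside a strip
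$|x_2|=O(\varepsilon)$. Along a unit speed curve $\xi\in\G_2(p_0,10)$, the two rows
of this matrix therefore have derivatives $O(a\varepsilon)$ and $O(1)$. Parallel
transport is a rotation by an angle which, together with its derivative, is
$O(\varepsilon)$. As $\nabla X(p_0)=\operatorname{diag}(1,a)$, the derivative of
$\nabla X(p_0)^{-1}P_{\xi,s,0}\nabla X(\xi(s))P_{\xi,0,s}$ is
$O(a\varepsilon+1/a)=O(\sqrt\varepsilon)$. So for small $\varepsilon$ the hypotheses
of Theorem~\ref{thm} hold with $f(t)=4-t+t^2/20$ and $R=10$. The same computation
applies to curves with three pieces. The first Newton step from $p_0$ has length
$4>\pi$ and runs along the $x_1$-axis, where the curvature $-h''/h$ equals $1$. It
passes a conjugate point, so it is not minimizing.

\paragraph{Length and distance differ by a factor of at most four.}
Fix $k\ge1$, and put $t=s_{k-1}$, $x=s_k$, $\Delta=x-t$ and
$b=[f'(x)-f'(t)]/\Delta$. By \eqref{eq:id} and \eqref{eq:e}, $F(x)\le b\Delta^2/2$.
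By convexity of $f'$,
\[
0=F(\sigma)\ge F(x)+f'(x)(\sigma-x)+\tfrac b2(\sigma-x)^2
\ge F(x)-\frac{f'(x)^2}{2b}.
\]
Multiplying the two bounds on $F(x)$ gives $s_{k+1}-s_k\le\Delta/2$. Hence
$\ell_k\le\ell_{k-1}/2$, by \eqref{eq:step} and \eqref{eq:quad}. Now use
\eqref{eq:y} with $p=q_{k-1}$, $q=q_k$ and $\|w\|=\delta:=d(q_{k-1},q_k)$, so that
$\lambda\ell_{k-1}\le\lambda\Delta=\delta$. We have $\|y(1)\|\le m(1+\lambda)\ell_k$
by \eqref{eq:J}, and $\lambda^2e(t,x)\le m\delta/2$ by \eqref{eq:e}. Therefore
\[
\ell_{k-1}-\delta\le\|V(p)-w\|\le(1+\lambda)\ell_k+\tfrac12\delta
\le\tfrac12\ell_{k-1}+\delta ,
\]
that is, $\ell_{k-1}\le4\,d(q_{k-1},q_k)$. Thus, at the finitely many steps which
may fail to be minimizing, \eqref{eq:quad} holds with $16\,d(q_{k-1},q_k)^2$ in
place of $\ell_{k-1}^2$. We do not know whether the factor $16$ can be replaced by
$1$ at these steps.

\end{document}
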